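# The Price of Continuity in Low-Rank Gaussian Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning pipelines often compress a covariance matrix to rank $r$ through a fixed number of continuous updates. Under the Bures–Wasserstein (BW) distance the best compression is spectral truncation, which is discontinuous. We determine what continuous procedures can guarantee and how much branching is needed to do better.

Let $L(C)$ be the least number of continuous rank-$r$ rules whose best output has worst-case ratio below $C$, measured by squared BW error against the optimum over real positive definite $d\times d$ targets. Let $q$ be the largest integer at most $r+1$ of the form $2p^s$, with $p$ prime and $s\ge0$. For fixed $r$ and $d\to\infty$, we prove that $L(C)$ equals one for $C>r+1$, is bounded but larger than one for $q<C\le r+1$, is unbounded but $o(d)$ for $2<C\le q$, and is $\Theta(d)$ for $1<C\le2$. For complex Hermitian targets, $o(d)$ rules suffice for every fixed $C>1$.

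The sublinear bounds rest on a quantitative splitting principle: every complex vector bundle over a finite $N$-dimensional complex splits into line bundles on each member of a cover by $o(N)$ open sets. The optimal single rule is explicit. The upper bounds for several rules are existence results, with no running-time guarantee.

## 1. Introduction

Domain adaptation, whitening layers and Gaussian embeddings all pass covariance matrices from one module to the next. In high dimension these matrices are stored at a small rank $r$. Na and Dy (2026) proposed ITSPACE for this setting. It moves a $d\times r$ factor toward a target covariance by a few closed-form steps, and they prove that no step increases the BW error.

Their guarantee concerns descent. It leaves open how close a procedure of this kind can come to the best rank-$r$ covariance, uniformly over targets.

It may seem that enough steps, or a better update, would bring the error arbitrarily close to the optimum. There is an obstruction that has nothing to do with running time. A fixed number of ITSPACE steps is a continuous function of the target. So is an unrolled gradient method, or a trained network with continuous activations. The optimal answer, however, jumps whenever the $r$th and $(r+1)$st eigenvalues cross.

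The usual remedy is to branch, for example by running from several initializations and keeping the best result. This leads to the question studied here:

> How many continuous rules are needed before the best of them is always within a factor $C$ of the optimal rank-$r$ error?

We classify the growth of this number for every $C>1$. The contributions are as follows.

- **The exact price of continuity.** With output rank $m$, where $r\le m<d$, the best ratio of a single continuous rule is $(m+1)/(m+1-r)$. An explicit shrinkage rule attains it. The same rule has the smallest BW Lipschitz constant among maps of output rank at most $m$ that fix every covariance of rank at most $r$.

- **Exact thresholds for branching.** For $m=r$ fixed and $d\to\infty$, the number of rules changes its behavior at the ratios $r+1$, $q$ and $2$. The middle threshold depends on the prime powers below $r$. Between $2$ and $q$, the number of rules is unbounded but sublinear in $d$.

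- **A sublinear splitting principle.** The sublinear regime follows from a theorem on vector bundles, which we derive from the nilpotence theorem of stable homotopy theory. It also separates real targets from complex ones.

## 2. Background and Related Work

### 2.1 Truncation vs. Continuous Updates

For positive semidefinite $X$ and $\Sigma$, the squared BW distance is

$$
W_2^2(X,\Sigma)=\operatorname{tr}X+\operatorname{tr}\Sigma-2\operatorname{tr}(X^{1/2}\Sigma X^{1/2})^{1/2}
=\min_{AA^\top=X,\;BB^\top=\Sigma}\|A-B\|_F^2, \tag{1}
$$

where $A$ and $B$ are square (Bhatia et al., 2019). Spectral truncation minimizes it under a rank constraint (Bréchet et al., 2023).

Obstructions to continuous near-best approximation are classical (Kainen et al., 2000), and related obstructions arise for canonicalization in learning (Dym et al., 2024). Spectral shrinkage is a familiar way to restore continuity. Balan and Zou (2016) use it to build a Lipschitz retraction onto rank-one matrices. It also drives Frequent Directions (Ghashami et al., 2016), whose error ratio has the same form as the one in Theorem 4.1. Woodruff and Zhou (2026) study the movement of a low-rank approximation along a stream. Their algorithms keep a history, whereas our rules depend only on the current target.

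### 2.2 Continuous vs. Branching Algorithms

Smale (1987) measured the branching that a numerical problem requires by the genus of Schwarz (1966). This is the least number of open sets that cover the inputs and each admit a continuous solution. For polynomial root finding, the answer is sensitive to whether the degree is a prime power (Vassiliev, 1988; De Concini et al., 2004). Our quantity $L(C)$ is the corresponding invariant for low-rank approximation at ratio $C$.

### 2.3 Bounded vs. Sublinear Covers

We reduce the problem to splitting a bundle of nearly tied eigenvectors. The tools that decide whether a bounded cover suffices have appeared in work on Dvoretzky's theorem. Dol'nikov and Karasev (2011) use the Borsuk–Ulam theorem for $p$-groups (Bartsch, 1992). Burago et al. (2010) use equivariant maps of degree zero, a method that goes back to Conner and Floyd (1959) and Oliver (1976). We build such maps by changing the degree one orbit at a time, as Avvakumov et al. (2023) do for finite groups.

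For sublinear covers we combine three known ingredients: descent along flag bundles in complex cobordism (see Mathew et al., 2017), the Hopkins–Smith vanishing curve (see Mathew, 2018), and stable Euler classes (Klein and Williams, 2007). The covers we need lie far outside the stable range, and we reach them by a doubling argument. To our knowledge, the resulting splitting theorem and the classification of $L(C)$ are new.

## 3. Continuous Alignment Rules

### 3.1 Problem Setup and Notation

Fix $1\le r\le m<d$. Write $\mathbb S_+^d$ and $\mathbb S_{++}^d$ for the real positive semidefinite and positive definite matrices, and put
$$\mathcal M_m=\{X\in\mathbb S_+^d:\operatorname{rank}X\le m\}.$$
Eigenvalues are listed in decreasing order, and $P_K$ is the orthogonal projector onto a subspace $K$. The optimal rank-$r$ error is
$$\mathrm{floor}_r(\Sigma)=\sum_{i>r}\lambda_i(\Sigma).$$

**Rules and ratios.** A *rule* is a continuous map $\Phi:\mathbb S_{++}^d\to\mathcal M_m$. We place no limit on its computational cost. The *ratio* of a list of rules $\Phi_1,\dots,\Phi_\ell$ is

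$$
\sup_{\Sigma\in\mathbb S_{++}^d}\ \min_{j\le\ell}\ \frac{W_2^2(\Phi_j(\Sigma),\Sigma)}{\mathrm{floor}_r(\Sigma)} .
$$

For $m=r$, let $L_{d,r}(C)$ be the least length of a list with ratio strictly less than $C$.

**Branching.** Consider a computation tree that applies continuous operations and branches on signs. Each leaf receives a locally closed set of targets, on which the output is continuous. By Lemma A.2, a tree with $\ell$ leaves and ratio below $C$ gives a list of $\ell$ rules with ratio below $C$. Conversely, a tree with $\ell$ leaves can select the best of $\ell$ rules. Hence $L_{d,r}(C)$ is also the least number of leaves.

**ITSPACE as a rule.** For a factor $Y$ of full column rank and $0<\alpha\le1$, the ITSPACE step is
$$Y^+=(1-\alpha)Y+\alpha\,\Sigma Y(Y^\top\Sigma Y)^{-1/2}.$$
The matrix $Y^\top Y^+$ is positive definite, so full column rank is preserved. Any fixed number of steps therefore defines a rule, provided the initial factor has full column rank and depends continuously on $\Sigma$.

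### 3.2 A Closed-Form Shrinkage Rule

Write $\Sigma=\sum_i\sigma_i^2u_iu_i^\top$ with $\sigma_1\ge\dots\ge\sigma_d\ge0$, and define

$$
\tau=\frac1{m+1-r}\sum_{i=r+1}^{m+1}\sigma_i,
\qquad
\Phi^{\rm sh}(\Sigma)=\sum_i(\sigma_i-\tau)_+^2\,u_iu_i^\top . \tag{2}
$$

Since $\tau\ge\sigma_{m+1}$, the output has rank at most $m$. If $\Sigma\in\mathcal M_r$, then $\tau=0$ and $\Phi^{\rm sh}(\Sigma)=\Sigma$. The rule needs only the leading $m+1$ eigenpairs.

## 4. Theoretical Properties

The proofs are in Appendix A.

### 4.1 The Exact Price of Continuity

**Theorem 4.1 (One Rule).** *Let $1\le r\le m<d$ and $\kappa=(m+1)/(m+1-r)$.*

1. *Every rule has ratio at least $\kappa$, and $\Phi^{\rm sh}$ has ratio exactly $\kappa$.*
2. *The map $\Phi^{\rm sh}$ is $\sqrt\kappa$-Lipschitz for $W_2$. No map $\mathbb S_+^d\to\mathcal M_m$ that fixes $\mathcal M_r$ pointwise has a smaller Lipschitz constant.*

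At $m=r$, continuity costs a factor of exactly $r+1$. A single rule can have ratio at most $1+\varepsilon$ if and only if $m+1\ge r+r/\varepsilon$.

### 4.2 Four Regimes of Branching

Let $q=q(r)$ be the largest integer at most $r+1$ of the form $2p^s$, with $p$ prime and $s\ge0$. These integers are $2,4,6,8,10,14,16,18,22,26,32,\dots$

**Theorem 4.2 (Classification).** *Fix $r\ge1$ and $C>1$, and let $d>r$. Asymptotic statements are for $d\to\infty$, with constants depending on $r$ and $C$.*

| | Ratio | Number of rules |
|---|---|---|
| (i) | $C>r+1$ | $L_{d,r}(C)=1$ |
| (ii) | $q<C\le r+1$ | $2\le L_{d,r}(C)\le2r^2$ |
| (iii) | $2<C\le q$ | $L_{d,r}(C)\to\infty$ and $L_{d,r}(C)=o(d)$ |
| (iv) | $1<C\le2$ | $d-r\le L_{d,r}(C)=O(d)$ |

Regime (ii) is empty when $q=r+1$, and regime (iii) is empty when $r\le2$. At $r=12$, one rule achieves ratio $13$, while lists of dimension-independent length approach $10$ and cannot go below it. At the values $r=16$ and $d=2048$ used by Na and Dy, a ratio below $2$ requires at least $2032$ rules.

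**Fixed restarts cannot reach regime (iii).** Suppose ITSPACE is run from $\ell$ initial factors that do not depend on the target, where $\ell r<d$. Some unit vector $v$ is orthogonal to all of them. For $\Sigma=vv^\top+\delta I$, every iterate stays orthogonal to $v$, so the ratio diverges as $\delta\to0$. Fixed restarts thus need linearly many runs to achieve any finite ratio. General continuous rules achieve $2+\varepsilon$ with $o(d)$ runs.

### 4.3 A Sublinear Splitting Principle

A vector bundle over an $N$-dimensional complex is trivial on each member of some cover by $N+1$ open sets. In general, linearly many sets are needed for this, even for line bundles. Splitting into line bundles is asymptotically cheaper.

**Theorem 4.3 (Sublinear Splitting).** *There is a nondecreasing function $g(N)=o(N)$ with the following property. Let $E$ be a complex vector bundle of any rank over a finite CW complex $B$ of dimension at most $N$. Then $B$ is covered by $g(N)$ open sets, over each of which $E$ is a direct sum of line bundles.*

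The proof bounds $g$ by a dyadic sum of values of the Adams–Novikov vanishing curve $f$ from Fact A.7. Any bound $f(N)=O(N^\gamma)$ with $\gamma>0$ would give $O(d^\gamma)$ rules in regime (iii).

### 4.4 Hermitian Targets

Define $L^{\mathbb C}_{d,r}(C)$ in the same way for complex Hermitian covariances. Let $q_{\mathbb C}$ be the largest prime power at most $r+1$.

**Theorem 4.4 (Hermitian Classification).** *Fix $r\ge1$ and $C>1$, and let $d>r$.*

1. *If $C>r+1$, then $L^{\mathbb C}_{d,r}(C)=1$.*
2. *If $q_{\mathbb C}<C\le r+1$, then $2\le L^{\mathbb C}_{d,r}(C)\le2r^2$.*
3. *If $1<C\le q_{\mathbb C}$, then $L^{\mathbb C}_{d,r}(C)\to\infty$ and $L^{\mathbb C}_{d,r}(C)=o(d)$ as $d\to\infty$.*

The two fields already differ at $r=1$. For any fixed ratio in $(1,2]$, approximating the leading principal component takes linearly many leaves over $\mathbb R$. Over $\mathbb C$ it takes an unbounded but sublinear number.

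### 4.5 Lipschitz Rules on Typical Targets

The lower bounds above are worst-case statements. For Lipschitz rules, the loss occurs on most projectors of rank $m+1$.

**Proposition 4.5 (Typical Failure).** *Let $d>m+1$, $\Lambda\ge1$ and $0<t<1/4$. Let $\Phi_1,\dots,\Phi_\ell:\mathbb S_+^d\to\mathcal M_m$ be $\Lambda$-Lipschitz for $W_2$, and let $P$ be a uniformly random projector of rank $m+1$. Then*
$$\min_jW_2^2(\Phi_j(P),P)\ge(1-4t)^2\,\kappa\,\mathrm{floor}_r(P)$$
*with probability at least $1-2\ell(3/t)^{m+1}e^{-cdt^2/\Lambda^2}$, where $c>0$ is an absolute constant.*

For fixed $m$ and $\Lambda$, any fixed ratio below $\kappa$ therefore requires exponentially many $\Lambda$-Lipschitz rules. In particular, lists of subexponential length with a fixed ratio below $r+1$ must have Lipschitz constants that grow with $d$.

## 5. Conclusion

A continuous rank-$r$ alignment procedure loses a factor of at least $r+1$ in the worst case, however many steps it takes, and shrinkage attains this factor. For fixed rank and growing dimension, bounded branching lowers the limiting ratio to $q(r)$, sublinear branching lowers it to $2$, and linear branching lowers it to $1$.

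Two questions remain open. We have not determined the growth rate inside regime (iii), and our lower bound there gives no explicit rate. We also do not know whether a sublinear list can be evaluated efficiently.

## A. Additional Theory: Proofs and Derivations

We write $\mathrm{Gr}_n(\mathbb R^D)$ for the Grassmannian of $n$-planes, $\gamma_n$ for its tautological bundle, and $S(\mathcal W)$ for the unit sphere of a Euclidean space $\mathcal W$.

### A.1 Two Bounds on the BW Error

**Lemma A.1.** *Let $X,\Sigma\succeq0$.*

*(a) If $K\subseteq\ker X$, then $W_2^2(X,\Sigma)\ge\operatorname{tr}(P_K\Sigma)$.*

*(b) If $X\preceq\Sigma$, then $W_2^2(X,\Sigma)\le\operatorname{tr}(\Sigma-X)$.*

*Proof.* For (a), any factors in (1) satisfy $P_KA=0$. Hence $\|A-B\|_F^2\ge\|P_KB\|_F^2=\operatorname{tr}(P_K\Sigma)$. For (b), operator monotonicity of the square root gives $(X^{1/2}\Sigma X^{1/2})^{1/2}\succeq X$. Substitute this into (1). ∎

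### A.2 The Optimal Single Rule

*Proof of Theorem 4.1.* Put $k=m+1-r$, so that $\kappa=1+r/k$.

**Error of shrinkage.** Use the symmetric square roots in (1). Since $k\tau^2\le\mathrm{floor}_r(\Sigma)$ by Cauchy–Schwarz,
$$
W_2^2(\Phi^{\rm sh}(\Sigma),\Sigma)\le\sum_i\min(\sigma_i,\tau)^2\le r\tau^2+\mathrm{floor}_r(\Sigma)\le\kappa\,\mathrm{floor}_r(\Sigma).
$$

**Lipschitz constant of shrinkage.** For a nonincreasing nonnegative vector $\sigma$, put $\phi(\sigma)=(\sigma-\tau)_+$ and $\psi(\sigma)=\min(\sigma,\tau)$. Both are nonincreasing and nonnegative, and their sum is $\sigma$.

Given two such vectors, let $h=\sigma-\sigma'$, and let $\bar h=\tau-\tau'$ be the mean of $h_{r+1},\dots,h_{m+1}$. Using $(h_i-\bar h)^2\le\kappa h_i^2+(1+k/r)\bar h^2$ for $i\le r$, we obtain
$$
\|\phi(\sigma)-\phi(\sigma')\|^2\le\sum_{i\le m+1}(h_i-\bar h)^2
\le\kappa\sum_{i\le r}h_i^2+r\bar h^2+\sum_{i=r+1}^{m+1}h_i^2\le\kappa\|h\|^2. \tag{3}
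$$

Extend $\phi$ and $\psi$ to square matrices by applying them to the singular values. Then $\phi(A)$ is a factor of $\Phi^{\rm sh}(AA^\top)$. The expression
$$\|\phi(A)-\phi(A')\|_F^2-\kappa\|A-A'\|_F^2$$
equals a function of the singular values plus twice
$$(\kappa-1)\langle A,A'\rangle+\langle\psi(A),A'\rangle+\langle\phi(A),\psi(A')\rangle .$$
By von Neumann's trace inequality, each of these three terms is largest when $A$ and $A'$ are diagonal with nonincreasing nonnegative entries. In that case the expression is nonpositive by (3). Choosing optimal factors in (1) proves the Lipschitz bound.

**Lower bound on the ratio.** Fix a subspace $H$ of dimension $m+1$. Let $\mathcal K$ be the compact convex set of positive semidefinite matrices of trace one with range in $H$. For a rule $\Phi$ and $\delta>0$, consider the correspondence on $\mathcal K$ given by
$$\rho\mapsto\{\rho'\in\mathcal K:\operatorname{tr}(\rho'\,\Phi(\rho+\delta I))=0\}.$$
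Its graph is closed and its values are convex. The values are nonempty, because the kernel of a matrix of rank at most $m$ meets $H$ nontrivially.

Kakutani's theorem gives a fixed point $\rho$. Its range lies in $\ker\Phi(\rho+\delta I)$, so the error at $\rho+\delta I$ is at least $1$ by Lemma A.1(a). On the other hand, $\mathrm{floor}_r(\rho+\delta I)\le1/\kappa+d\delta$. Let $\delta\to0$.

**Lower bound on the Lipschitz constant.** Suppose $\Phi$ is Lipschitz on $\mathbb S_+^d$ and fixes $\mathcal M_r$. Take the fixed point $\rho$ with $\delta=0$. Let $\rho_r$ be its rank-$r$ truncation, and put $w=\operatorname{tr}\rho_r\ge r/(m+1)$.

The matrix $\Sigma'=\rho_r/w^2$ is fixed by $\Phi$, and its range lies in $\ker\Phi(\rho)$. Hence
$$W_2^2(\Phi(\rho),\Phi(\Sigma'))\ge\frac1w,\qquad W_2^2(\rho,\Sigma')\le\Big(\frac1w-1\Big)^2w+1-w=\frac{1-w}{w}.$$
It follows that $w<1$ and that the squared Lipschitz constant is at least $1/(1-w)\ge\kappa$. ∎

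### A.3 From Local Rules to Vector Bundles

In Sections A.3–A.7 we take $m=r$.

**Lemma A.2 (Local Rules Suffice).** *Suppose $\mathbb S_{++}^d$ is covered by $\ell$ locally closed sets, each carrying a continuous map to $\mathcal M_r$ with squared error at most $C'\,\mathrm{floor}_r$. Then $L_{d,r}(C)\le\ell$ for every $C>C'$.*

*Proof.* Each set is closed in some open set. By Tietze's theorem, its map extends to that open set with values in the symmetric matrices. Compose the extension with the positive part and then with $\Phi^{\rm sh}$. This gives an extension $\phi_j$ with values in $\mathcal M_r$.

Fix $C''\in(C',C)$. The open sets $\Omega_j$ on which $\phi_j$ has squared error below $C''\mathrm{floor}_r$ cover $\mathbb S_{++}^d$. Choose continuous functions $\beta_j$ with values in $[0,1]$, with support in $\Omega_j$, and with $\max_j\beta_j=1$. The maps $\beta_j\phi_j$, extended by zero, form a list with ratio at most $C''$. ∎

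Fix $\eta>0$, and use the conventions $\lambda_0=\infty$ and $\lambda_{d+1}=0$. For $0\le a\le r<b\le d$, define the open set
$$\Omega_{a,b}=\{\Sigma\succ0:\ \lambda_a>\lambda_{a+1},\ \ \lambda_b>\lambda_{b+1},\ \ \lambda_{a+1}<(1+\eta/d)\lambda_b\}.$$
These sets cover $\mathbb S_{++}^d$: take $a+1,\dots,b$ to be the indices of the eigenvalues equal to $\lambda_{r+1}$. Put
$$n=b-a,\qquad k=b-r,\qquad\text{so that}\quad1\le k\le n\le k+r.$$

On $\Omega_{a,b}$, the projector $P_a$ onto the top $a$ eigenvectors is continuous in $\Sigma$. So is the span $E(\Sigma)\in\mathrm{Gr}_n(\mathbb R^d)$ of the next $n$ eigenvectors.

**Lemma A.3 (Subbundles Give Rules).** *Let $F$ be a subbundle of $\gamma_n$ of corank $c\ge k$ over an open set $O\subseteq\mathrm{Gr}_n(\mathbb R^d)$. On the open set $\{\Sigma\in\Omega_{a,b}:E(\Sigma)\in O\}$, the map*
$$X=\Sigma P_a+\lambda_bP_{F(E(\Sigma))}$$
*is continuous, has rank at most $r$, and has squared error at most $(c/k+\eta)\,\mathrm{floor}_r(\Sigma)$.*

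*Proof.* The rank is $b-c\le r$, and $X\preceq\Sigma$. Put $R=\sum_{i>b}\lambda_i$. Lemma A.1(b) bounds the squared error by $(c+\eta)\lambda_b+R$, while $\mathrm{floor}_r(\Sigma)\ge k\lambda_b+R$. ∎

We call $F=0$ the *trivial choice*. It has $c=n$ and gives the map $\Sigma P_a$, which does not depend on $b$. All uses of the trivial choice together therefore cost at most $r+1$ local rules.

**Lemma A.4 (Scalar Points Force Error).** *Let $2\le n\le r+1$ and $D=d-(r+1-n)$. Suppose any $\ell$ continuous fields of symmetric operators on $\gamma_n\to\mathrm{Gr}_n(\mathbb R^D)$ are simultaneously scalar at some point. Then every list of $\ell$ rules has ratio at least $n$.*

*Proof.* Fix a subspace $T$ of dimension $a=r+1-n$. For $E\in\mathrm{Gr}_n(T^\perp)$ and $\delta>0$, put
$$\Sigma_E=nP_T+P_E+\delta I,\qquad\text{so that}\quad\mathrm{floor}_r(\Sigma_E)=1+(d-r)\delta.$$
Write the compression of $X=\Phi_j(\Sigma_E)$ to $T\oplus E$ in blocks, and define
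$$B_j(E)=\det(X_{TT})\,X_{EE}-X_{ET}\operatorname{adj}(X_{TT})X_{TE}.$$
If $a=0$, this means $B_j(E)=X_{EE}$. These are continuous fields of symmetric operators, so they are all scalar at some $E$. For each $j$ there are two cases.

- If $X_{TT}$ is singular, then $\ker X$ contains a unit vector of $T$. By Lemma A.1(a), the squared error is at least $n$.
- Otherwise, the Schur complement of $X_{TT}$ in the compression is scalar. Its rank is at most $r-a=n-1$, so it is zero. Then $\ker X$ contains an $n$-dimensional subspace of $T\oplus E$, and Lemma A.1(a) again gives squared error at least $n$.

Let $\delta\to0$. ∎

### A.4 Lower Bounds on the Number of Rules

**Regime (iv).** Take $n=2$, so that $D=d-r+1$, and let $\ell\le D-2$. The Grassmannian of oriented planes in $\mathbb R^D$ is a smooth quadric in $\mathbb{CP}^{D-1}$ of complex dimension $D-2$. Over it, $\gamma_2$ is a complex line bundle with first Chern class $\pm h$, where $h$ is the hyperplane class.

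The traceless symmetric operators on $\gamma_2$ form the square of this line bundle. The sum of $\ell$ copies of that square has Euler class $(\pm2h)^\ell\ne0$. Thus the traceless parts of any $\ell$ fields have a common zero. By Lemma A.4,
$$L_{d,r}(C)\ge d-r\qquad\text{for }C\le2.$$

**Regime (iii).** We use the following theorem.

**Fact A.5** (Bartsch, 1992; see also Dol'nikov and Karasev, 2011). *Let $H$ be a finite $p$-group, and let $\mathcal W$ be a finite-dimensional orthogonal representation with no nonzero fixed vector. There is an $N$ such that no $N$-connected free $H$-space admits an equivariant map to $S(\mathcal W)$.*

This is a consequence of the Segal conjecture, proved by Carlsson (1984), in the pro-group form of Adams et al. (1988). If maps existed for every $N$, the class of $S^0\to S^{\mathcal W}$ would lie in $J\cdot\pi_H^{\mathcal W}(S^0)$, where $J$ is the augmentation ideal of the Burnside ring. Its degree on $H$-fixed points would then be divisible by $p$, but that degree is $1$.

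Take $n=q=2p^s$, and identify $\mathbb R^n$ with $\mathbb C^{p^s}$. Let $H$ be generated by the cyclic shift of coordinates and by the diagonal matrices whose entries are $p^2$-th roots of unity. This is a finite $p$-group.

A symmetric operator that commutes with $H$ commutes with a nonreal scalar, so it is complex linear and Hermitian. Commuting with the diagonal matrices makes it diagonal, and commuting with the shift makes it scalar. The space $V$ of traceless symmetric $n\times n$ matrices therefore has no nonzero $H$-fixed vector.

Given $\ell$ fields on $\gamma_n$, express their traceless parts in an orthonormal frame. This defines an $H$-equivariant map from the Stiefel manifold of $n$-frames in $\mathbb R^D$ to $V^\ell$. The Stiefel manifold is a free $H$-space and is $(D-n-1)$-connected. By Fact A.5, the map has a zero once $D$ exceeds a bound depending only on $n$ and $\ell$. Lemma A.4 now gives
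$$L_{d,r}(C)\to\infty\qquad\text{for }C\le q.$$

### A.5 Splitting with a Bounded Cover

**Lemma A.6.** *Let $n\ge3$ not be of the form $2p^s$. Let $E$ be a real vector bundle of rank $n$ over a finite complex. Then the base is covered by $2(n-1)$ open sets, over each of which $E$ has a subbundle of corank between $1$ and $n/2$.*

*Proof.* **Euler characteristics.** The numbers $\chi(\mathrm{Gr}_j(\mathbb R^n))$, for $0<j<n$, have greatest common divisor $1$. For odd $n$, this holds because $\chi(\mathbb{RP}^{n-1})=1$. For $n=2u$, we have $\chi(\mathrm{Gr}_{2i}(\mathbb R^{2u}))=\binom ui$. These binomial coefficients, for $0<i<u$, have no common prime factor because $u>1$ is not a prime power.

**An equivariant map of degree zero.** Let $O(n)$ act by conjugation on $\mathcal W=V\oplus V$. For $0<j<n$ and $t\in(0,\pi/2)$, consider the points $(A\cos t,A\sin t)$, where $A$ ranges over the normalized traceless parts of rank-$j$ projectors. They form an orbit in $S(\mathcal W)$ diffeomorphic to $\mathrm{Gr}_j(\mathbb R^n)$.

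Different values of $t$ give disjoint orbits. We can therefore choose finitely many disjoint orbits $O_i$ and signs $\epsilon_i$ with
$$\sum_i\epsilon_i\,\chi(O_i)=1.$$

The vector $\partial_t$ is an invariant unit normal field along each $O_i$. Define an automorphism $J_i$ of the normal bundle: it is the identity if $\epsilon_i=1$, and the reflection that reverses $\partial_t$ if $\epsilon_i=-1$.

Take disjoint invariant tubular neighborhoods of the orbits. Let $\xi$ be an equivariant tangent field on $S(\mathcal W)$ that equals the fiberwise field $\nu\mapsto J_i\nu$ on the inner half of each tube and vanishes outside the tubes. By the Poincaré–Hopf theorem, its total index at $O_i$ is $\epsilon_i\chi(O_i)$.

Let $\zeta$ be a smooth invariant function equal to $-1$ near the orbits and to $1$ outside the inner half-tubes. Then
$$\Theta(x)=\xi(x)+\zeta(x)\,x$$
is equivariant and nowhere zero.

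To compute its degree, perturb $\xi$ near the orbits so that its zeros there are nondegenerate. The perturbation need not be equivariant. Consider the homotopy
$$\Theta_v(x)=\xi(x)+(1-v+v\zeta(x))\,x,\qquad0\le v\le1.$$
The map $\Theta_0/\|\Theta_0\|$ has degree $1$. The homotopy vanishes only at $v=1/2$, at the zeros of $\xi$ near the orbits. There the radial component has $v$-derivative $-2$, so each zero changes the degree by minus its index. Hence $\Theta/\|\Theta\|$ has degree
$$1-\sum_i\epsilon_i\chi(O_i)=0,$$
and it is null-homotopic as a nonequivariant map.

**A section.** Consider the bundle with fiber $S(\mathcal W)$ associated with $E$. By equivariance, $\Theta/\|\Theta\|$ acts on it fiberwise. Suppose a section is given over the $(i-1)$-skeleton, and compose it with this map. In a trivialization over any $i$-cell, the new section is null-homotopic on the boundary, so it extends over the cell. By induction, a global section exists.

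This section is a pair of traceless symmetric fields $A_1,A_2$ that never vanish together. The open sets
$$\{\lambda_c(A_i)>\lambda_{c+1}(A_i)\},\qquad i\in\{1,2\},\quad0<c<n,$$
therefore cover the base. Over each one, $E$ splits into spectral subbundles of ranks $c$ and $n-c$. Take the larger. ∎

### A.6 Splitting with a Sublinear Cover

Let $MU$ be the complex cobordism spectrum, and let $\mathcal I$ be the fiber of the unit map from the sphere spectrum to $MU$. A spectrum is *connective* if its negative homotopy groups vanish.

**Fact A.7** (Hopkins–Smith vanishing curve). *There is a positive integer-valued function $f(N)=o(N)$ such that, for every connective spectrum $\Gamma$, the map*
$$\pi_N(\mathcal I^{\wedge f(N)}\wedge\Gamma)\to\pi_N(\Gamma)$$
*is zero.*

This is the asymptotic form of the nilpotence theorem of Devinatz et al. (1988). See Mathew (2018) and Burklund et al. (2023, Appendix B). The latter states it one prime at a time, for $BP$. The integral form follows because the $BP$- and $MU$-filtrations agree $p$-locally, and connectivity gives the bound $1+N/(2p-3)$ at the prime $p$.

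**Stable Euler classes.** Let $G=U(n)$, and let $\mathcal P\to B$ be a principal $G$-bundle. For a spectrum $M$ with $G$-action, write $\Gamma(\mathcal P;M)$ for the spectrum of sections of the associated family over $B$.

If $B$ is a finite complex of dimension at most $N$, this spectrum is built by cofiber sequences from one copy of the desuspension $S^{-i}\wedge M$ for each $i$-cell. Two properties follow.

- **(P1)** If $M$ is connective, then $S^N\wedge\Gamma(\mathcal P;M)$ is connective.
- **(P2)** For a spectrum $M'$ with trivial action, the natural map $M'\wedge\Gamma(\mathcal P;M)\to\Gamma(\mathcal P;M'\wedge M)$ is an equivalence.

For a $G$-space $Y$, let $\widetilde Y$ be the suspension spectrum of the cofiber of $Y_+\to S^0$. The map $S^0\to\widetilde Y$ defines the *stable Euler class*
$$e_{\mathcal P}(Y)\in\pi_0\Gamma(\mathcal P;\widetilde Y).$$
It is natural in $\mathcal P$, and it vanishes whenever there is a $G$-map $\mathcal P\to Y$. For a join we have $\widetilde{Y*Y'}\simeq\widetilde Y\wedge\widetilde{Y'}$, and under this identification $e(Y*Y')=e(Y)\,e(Y')$.

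**Fact A.8** (Stable range; Klein and Williams, 2007, Section 3). *Suppose $Y$ is $c$-connected, $B$ is a CW complex of dimension at most $2c+1$, and $e_{\mathcal P}(Y)=0$. Then there is a $G$-map $\mathcal P\to Y$.*

*Proof of Theorem 4.3.* Let $n$ be the rank of the bundle, and let $Z$ be the manifold of complete flags in $\mathbb C^n$. Let $\mathcal P_N$ be the universal principal $G$-bundle restricted to the $N$-skeleton of $BU(n)$, with its Schubert cell structure. Its base is finite, and its total space is $(N-1)$-connected. Every principal $G$-bundle over a complex of dimension at most $N$ maps equivariantly to $\mathcal P_N$.

Suppose there is a $G$-map from $\mathcal P_N$ to the $\ell$-fold join $Z^{*\ell}$. The sets on which the individual join coordinates are positive then give a cover of $B$ by $\ell$ open sets. Each carries a continuous flag in $E$, and hence a splitting into line bundles. It suffices to construct such maps with $\ell=o(N)$, independently of $n$.

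**Step 1: the Euler class of $Z$ vanishes in cobordism.** Put $\mathcal P=\mathcal P_N$ and $M=MU\wedge\widetilde Z$. The quotient $(\mathcal P\times Z)/G$ is a flag bundle. Monomials in the first Chern classes of its tautological lines give $MU$-cohomology classes $x_1=1,x_2,\dots,x_{n!}$ that restrict to an $MU^*$-basis on each fiber.

Multiplication by these classes defines a map
$$\bigoplus_i\pi_{*+|x_i|}\Gamma(\mathcal P;M)\longrightarrow\pi_*\Gamma(\mathcal P\times Z;M).$$
Over a point, this is the Künneth isomorphism for the $MU$-module $M$. Induction over the cells of the base shows that it is an isomorphism in general. Since $x_1=1$, pullback from $\mathcal P$ to $\mathcal P\times Z$ is injective with coefficients in $M$.

The projection $\mathcal P\times Z\to Z$ is a $G$-map, so $e_{\mathcal P\times Z}(Z)=0$. The image of $e_{\mathcal P}(Z)$ in $\pi_0\Gamma(\mathcal P;M)$ is therefore zero. Consequently $e_{\mathcal P}(Z)$ lifts to a class
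$$u\in\pi_0\Gamma(\mathcal P;\mathcal I\wedge\widetilde Z).$$

**Step 2: a sublinear power vanishes stably.** Put $\ell=f(N)$ and $Y=Z^{*\ell}$. The class $u^\ell$ lifts $e_{\mathcal P}(Y)=e_{\mathcal P}(Z)^\ell$ to $\pi_0\Gamma(\mathcal P;\mathcal I^{\wedge\ell}\wedge\widetilde Y)$.

By (P1), the spectrum $\Gamma=S^N\wedge\Gamma(\mathcal P;\widetilde Y)$ is connective. By (P2), the class $e_{\mathcal P}(Y)$ lies in the image of $\pi_N(\mathcal I^{\wedge\ell}\wedge\Gamma)\to\pi_N(\Gamma)$. Fact A.7 gives
$$e_{\mathcal P_N}(Y)=0. \tag{4}$$

**Step 3: doubling the dimension.** The connectivity of $Y$ is too low for Fact A.8 to apply to (4). We raise it by joining $Y$ with $\mathcal P_N$.

The join $\mathcal P_N*\mathcal P_N$ is $2N$-connected, so obstruction theory gives a $G$-map
$$\mathcal P_{2N+1}\to\mathcal P_N*\mathcal P_N.$$
Hence $\mathcal P_{2N+1}$ is the union of two invariant open sets, each of which maps equivariantly to $\mathcal P_N$.

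On the first set, $e(Y)$ vanishes by (4) and naturality. On the second, $e(\mathcal P_N)$ vanishes because of the map to $\mathcal P_N$. Each class thus lifts to a class relative to the corresponding open set. Their product lifts to a class relative to the union, which is the whole space. Therefore
$$e_{\mathcal P_{2N+1}}(Y*\mathcal P_N)=0.$$

The space $Y*\mathcal P_N$ is $N$-connected, and the base has dimension at most $2N+1$. Fact A.8 now applies and gives a $G$-map
$$\mathcal P_{2N+1}\longrightarrow Z^{*f(N)}*\mathcal P_N. \tag{5}$$

**Step 4: iteration.** The space $\mathcal P_0=G$ maps equivariantly to $Z$. Applying (5) repeatedly gives $G$-maps
$$\mathcal P_{2^j-1}\to Z^{*\ell_j},\qquad\ell_j=1+\sum_{i=0}^{j-1}f(2^i-1).$$
Since $f(N)=o(N)$, we have $\ell_j=o(2^j)$. Set $g(N)=\ell_j$ for the least $j$ with $2^j-1\ge N$. This function is nondecreasing, is $o(N)$, and does not depend on $n$. ∎

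### A.7 Completing the Classification

*Proof of Theorem 4.2.* Theorem 4.1 gives (i) and the lower bound in (ii). Section A.4 gives the lower bounds in (iii) and (iv).

For the upper bounds, we choose subbundles for each $\Omega_{a,b}$ and apply Lemmas A.3 and A.2, with $\eta$ small in terms of $r$ and $C$. Recall that $1\le k\le n\le k+r$, and that $(n,k)$ determines $(a,b)$.

**Regime (ii).** The interval $((r+1)/2,\,r+1]$ contains a power of two, so $q\ge(r+2)/2$. If $k\ge2$, the trivial choice has
$$n/k\le1+r/2\le q.$$
If $k=1$ and $n\le q$, the trivial choice again has $n/k\le q$.

At most $r-1$ pairs remain, with $k=1$ and $q<n\le r+1$. By the definition of $q$, Lemma A.6 applies to each of them. It gives at most $2r$ open sets with corank $1\le c\le n/2\le q$. In total, at most
$$r+1+2r(r-1)\le2r^2$$
local rules achieve ratio $q+\eta$.

**Regime (iii).** If $n\le2k$, use the trivial choice. Otherwise $k<n-k\le r$. This leaves fewer than $r^2$ pairs, each with $n<2r$.

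For each remaining pair, apply Theorem 4.3 to $\gamma_n\otimes\mathbb C$ over $\mathrm{Gr}_n(\mathbb R^d)$, whose dimension is at most $2rd$. On each of $g(2rd)$ open sets we obtain a complex subbundle of rank $k$. Let $\Pi$ be its orthogonal projector.

The real field $A=(\Pi+\overline\Pi)/2$ on $\gamma_n$ is positive semidefinite, with rank between $k$ and $2k$. Hence $\lambda_k(A)>0=\lambda_{2k+1}(A)$. The $k+1\le r$ sets
$$\{\lambda_c(A)>\lambda_{c+1}(A)\},\qquad k\le c\le2k,$$
therefore cover the open set. On each of them, the eigenvectors of index greater than $c$ span a real subbundle of corank $c$. In total, at most
$$r+1+r^3g(2rd)=o(d)$$
local rules achieve ratio $2+\eta$.

**Regime (iv).** If $k>r/\eta$, the trivial choice has $n/k\le1+\eta$. At most $(r+1)r/\eta$ pairs remain, each with $n\le r+r/\eta$. For each of them, $\mathrm{Gr}_n(\mathbb R^d)$ is covered by at most $nd+1$ open sets over which $\gamma_n$ is trivial. There we can take $c=k$. Thus $O(d)$ local rules achieve ratio $1+2\eta$. ∎

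*Proof of Theorem 4.4.* Sections A.1–A.3 hold with conjugate transposes and complex Grassmannians. This gives part 1 and the lower bound in part 2.

For the lower bound in part 3, take $n=q_{\mathbb C}=p^s$. The group $H$ of Section A.4 acts on $\mathbb C^n$ and fixes no nonzero traceless Hermitian matrix. Fact A.5, applied to the complex Stiefel manifold, together with Lemma A.4 gives $L^{\mathbb C}_{d,r}(C)\to\infty$ for $C\le q_{\mathbb C}$.

For the upper bound in part 2, note that $\chi(\mathrm{Gr}_j(\mathbb C^n))=\binom nj$. The proof of Lemma A.6, with $U(n)$ acting on traceless Hermitian matrices, therefore applies whenever $n>1$ is not a prime power. Also $q_{\mathbb C}\ge(r+2)/2$, so the count in regime (ii) is unchanged.

For the upper bound in part 3, use the trivial choice when $k>r/\eta$. A bounded number of pairs remain. For each, Theorem 4.3 splits the complex bundle $\gamma_n$ into lines on $g(2nd)=o(d)$ open sets, where we take $c=k$. This gives ratio $1+2\eta$ with $o(d)$ local rules. ∎

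### A.8 Typical Targets

*Proof of Proposition 4.5.* We follow Milman's concentration argument for Dvoretzky's theorem. Put $n=m+1$ and $P=UU^\top$, where $U$ is a uniformly random orthonormal $n$-frame.

Fix one of the maps and clip its output eigenvalues at $1$. On factors, clipping is the Frobenius projection onto the unit ball of the operator norm. It is nonexpansive and fixes every factor of $P$. By (1), it increases neither the Lipschitz constant nor the error at $P$. Call the clipped output $X(U)$.

For a unit vector $z\in\mathbb R^n$, put
$$h_z(U)=\|X(U)^{1/2}Uz\|.$$
This function is $(\Lambda+1)$-Lipschitz in $U$ and $1$-Lipschitz in $z$. Its law does not depend on $z$, because $X(UR)=X(U)$ for $R\in O(n)$. Let $\mu$ be its median. Concentration on the Stiefel manifold (Milman and Schechtman, 1986) gives
$$\Pr\big(|h_z-\mu|>t\big)\le2e^{-cdt^2/\Lambda^2}.$$

Take a union bound over a $t$-net of the unit sphere with at most $(3/t)^n$ points. Outside the exceptional event, $|h_z-\mu|\le2t$ for every unit $z$. Some $h_z$ is zero, because $\operatorname{rank}X(U)<n$. Hence $h_z\le4t$ for every $z$.

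Multiplying the factors in (1) on the left by $U^\top$ now gives
$$W_2(X(U),P)\ge\sqrt n-\|X(U)^{1/2}U\|_F\ge(1-4t)\sqrt n.$$
Finally, $n=\kappa\,\mathrm{floor}_r(P)$. A union bound over the $\ell$ maps completes the proof. ∎
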